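# Efficient Proximal Causal Estimation with Joint Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how accurately a treatment effect can be estimated from two proxies of an unobserved confounder. The doubly robust (DR) estimator is known to be efficient under conditions that make its bridge functions unique, and these fail when a proxy is richer than the confounder. We derive the semiparametric efficiency bound of the latent-confounder model without uniqueness. The bound is attained by a *joint bridge*, in which each proxy changes how the other is used. For categorical variables we determine exactly when every choice of DR bridges is generically inefficient, and one surplus level of the treatment proxy is enough. The best DR estimator loses at most a factor $\cosh^2(\ell/2)$ in variance, where $\ell$ is the range of an observable information density. This factor is sharp, so the loss is unbounded. Finally, we give a closed-form estimator that attains the bound. For a finite-valued confounder it needs neither smoothness of the proxies nor the number of latent states.

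## 1 INTRODUCTION

### 1.1 Rich Proxies & Efficiency

Proximal methods identify a causal effect from a treatment proxy $Z$ and an outcome proxy $W$ of a hidden confounder $U$ (Miao et al., 2018). The effect is computed from an outcome bridge, a treatment bridge, or their DR combination (Cui et al., 2024). Identification requires the proxies to vary at least as richly as $U$, which encourages analysts to collect many measurements. The bridges then cease to be unique, and the usual argument that the DR estimator is efficient no longer applies.

Meng et al. (2026) raise three connected questions. When does the DR estimator have the lowest variance? Can modeling the proxies through a shared latent variable improve precision? How does the information in the proxies enter? Their analysis starts from functions $h_0$ and $q_0$ of *both* proxies, and bounds the error caused by deleting one proxy from each.

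We answer these questions asymptotically, for all regular estimators. An efficient estimator must in general let its weights depend on both proxies.

### 1.2 Contributions

- We characterize all influence functions of the latent-confounder model, and hence its efficiency bound (Theorems 1 and 2).
- We classify the alphabet sizes for which every DR estimator is inefficient at almost every law (Theorem 3).
- We find the exact worst-case loss of the best DR estimator in terms of the information in the proxies (Theorem 4).
- We construct an efficient estimator from truncated singular value decompositions and one ridge regression, without sample splitting (Theorem 5).

### 1.3 Related Work

Cui et al. (2024) prove efficiency of the DR estimator when the conditional expectation operators between the proxies are surjective. Shi et al. (2020) handle surplus proxy categories by coarsening. Kallus et al. (2021), Zhang et al. (2023) and Bennett et al. (2023) develop estimation and inference with nonunique bridges. Ai and Shan (2025) gain efficiency from a parametric outcome bridge.

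The closest work is Chen and Xie (2026), which builds on Ai and Chen (2012) and Chen and Santos (2018). They show that some DR estimators are inefficient, and they derive the bound in the model defined by the outcome-bridge equation. Their efficient influence function is still of DR form, with optimized weights. Their model requires only $Z$ to be complete and leaves the state space of $U$ free, so our results do not contradict theirs. When both proxies are complete, the latent structure implies further observable restrictions, and we show that using them can lower the variance by an arbitrarily large factor.

Functions of both proxies appear as intermediate objects in Meng et al. (2025, 2026). They suggested this work, although our joint bridges differ from their posterior means.

Several of our tools are classical. Theorem 1 applies the adjoint equation of van der Vaart (1991). Theorem 4 uses Kantorovich's inequality, as in the efficiency theory of least squares (Watson, 1955). Our estimator combines kernel bridges (Mastouri et al., 2021), the residual block used in rank tests (Kleibergen and Paap, 2006), and variance reduction by overidentifying moments (Hansen, 1982).

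## 2 JOINT BRIDGES

### 2.1 Assumptions

We observe $n$ independent copies of $O=(X,Z,A,W,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and real outcome $Y=Y(A)$. All spaces are standard Borel, and $\mathbb P_n$ denotes a sample average. Write

$$L=(U,X),\qquad T=(Z,A),\qquad S=(W,Y(0),Y(1)),\qquad D=Y(1)-Y(0).$$

Let $I_a=\mathbb I(A=a)$ and $s_a=2a-1$. The target is $\psi=\mathbb E[D]$. We always assume:

- **(A1)** $T\perp\!\!\!\perp S\mid L$, $\ \mathbb E[Y(a)^2]<\infty$, and $\pi_a(L):=P(A=a\mid L)\ge c>0$ *(proximal model)*.

The usual proximal graph gives $(Z,A)\perp\!\!\!\perp(W,Y(a))\mid L$ for each $a$, and it allows the edges $Z\to A$ and $W\to Y$. Neither $\psi$ nor the law of $(U,O)$ depends on how $Y(0)$ and $Y(1)$ are coupled. We take them to be independent given $(L,W)$.

Two further conditions are used where stated.

- **(A2)** For square-integrable $t$ and each $a$, either of $\mathbb E[t(L)\mid W,X]=0$ and $\mathbb E[t(L)\mid Z,X,A=a]=0$ implies $t=0$ *(completeness)*.
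- **(A3)** Almost surely, the laws of $O$ given $L$ and given $X$ have the same null sets *(common support)*.

To measure the dependence that $U$ creates among the observed variables, define

$$\tilde P(do)=P(dx)\,P(dz,a\mid x)\,P(dw\mid x)\,P(dy\mid w,a,x).$$

Under (A3), $\tilde P$ is equivalent to the law of $O$. The *information density* and its range are

$$\imath=\log\frac{dP}{d\tilde P}(O),\qquad \ell=\operatorname{ess\,sup}\imath-\operatorname{ess\,inf}\imath. \tag{1}$$

The mean of $\imath$ is $I(W;Z,A\mid X)+I(Y;Z\mid W,A,X)$. Both $\imath$ and $\ell$ depend only on the observed law.

- **(A4)** Either (a) $\ell<\infty$, or (b) $L$ is finite-valued and, for each $x$, the laws of $T$ given $L=(u,x)$ have finite pairwise $\chi^2$ divergences.

Case (a) permits an arbitrary confounder. Case (b) permits unbounded likelihood ratios, as in Gaussian location families.

### 2.2 Outcome and Treatment Bridges

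Outcome and treatment bridges are square-integrable functions $h_a(W,X)$ and $I_aq_a(Z,X)$ with

$$\mathbb E[Y(a)-h_a\mid L]=0,\qquad \mathbb E[I_aq_a\mid L]=1. \tag{2}$$

Under (A2), these equations are equivalent to the usual observable Fredholm equations. A *DR score* is a square-integrable function of the form

$$\varphi_{h,q}=\sum_a s_a\{I_aq_a(Y-h_a)+h_a\}=D+\sum_a s_a(I_aq_a-1)(Y(a)-h_a). \tag{3}$$

Let $V_{DR}$ be the infimum of its variance over all bridges. This is the performance of the DR method with the best possible choice of bridges.

### 2.3 Joint Bridge

**Definition.** A square-integrable function $f(O)$ is a *joint bridge* if

$$\mathbb E[f-D\mid L,S]=0\qquad\text{and}\qquad \mathbb E[f-D\mid L,T]=0. \tag{4}$$

By (3), every DR score is a joint bridge. The first equation in (4) averages over the treatment side and the second over the outcome side. Either one gives $\mathbb E[f]=\psi$.

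Efficiency is defined along the paths

$$dP_t=\{1+tv_0(L)\}\{1+tv_1(L,T)\}\{1+tv_2(L,S)\}\,dP, \tag{5}$$

where the $v_i$ are bounded and $\mathbb E[v_0]=\mathbb E[v_1\mid L]=\mathbb E[v_2\mid L]=0$. These paths perturb every factor of the model and keep the state space of $U$. When $L$ is finite, they also preserve (A2) for small $t$. An estimator is *regular* if $\sqrt n\{\hat\psi-\psi(P_{t/\sqrt n})\}$ has the same limit law under $P_{t/\sqrt n}$ for every path and every $t$.

**Theorem 1.** *Assume (A1).*

1. *Suppose $\hat\psi=\mathbb P_nf+o_p(n^{-1/2})$, with $f\in L^2(P)$ and $\mathbb E[f]=\psi$. Then $\hat\psi$ is regular if and only if $f$ is a joint bridge.*
2. *If joint bridges exist, a unique one $f^\ast$ has the least variance $V^\ast$. The efficient influence function is $f^\ast-\psi$, and the limit law of every regular estimator is $N(0,V^\ast)$ convolved with some law.*
3. *If no joint bridge exists, there is no regular estimator.*

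The proof is in Appendix A.

### 2.4 Form of All Joint Bridges

Two joint bridges differ by an element of

$$\mathcal N=\{\nu(O)\in L^2(P):\ \mathbb E[\nu\mid L,S]=\mathbb E[\nu\mid L,T]=0\}.$$

Thus $f^\ast$ is the residual from projecting any joint bridge onto $\mathcal N$. To describe $\mathcal N$, define spaces of square-integrable functions by

$$\begin{aligned}
\mathcal B_a&=\{I_ab(Z,X):\mathbb E[I_ab\mid L]=0\},&\quad \mathcal G_a&=\{g:\mathbb E[g(W,Y(a),X)\mid L]=0\},\quad a=0,1,\\
\mathcal B_2&=\{b(Z,A,X):\mathbb E[b\mid L]=0\},&\quad \mathcal G_2&=\{g(W,X):\mathbb E[g\mid L]=0\}.
\end{aligned}$$

The norm on $\mathcal G_a$ is that of the law of $(W,Y(a),X)$. A *null product* is a square-integrable function $bg$ with $b\in\mathcal B_j$ and $g\in\mathcal G_j$ for the same $j$. It is a function of $O$, because $Y=Y(a)$ when $I_a=1$. By (A1), it belongs to $\mathcal N$.

**Theorem 2.** *Assume (A1), (A3) and (A4). Then $\mathcal N$ is the closed linear span of the null products. This remains true if $b$ and $g$ are restricted to dense subsets of $\mathcal B_j$ and $\mathcal G_j$ that consist of bounded functions.*

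The proof is in Appendix B.

If both bridges are unique, then $\mathcal B_0$, $\mathcal B_1$ and $\mathcal G_2$ are zero, and so is $\mathcal N$. In that case no regular estimator, with or without an autoencoder, improves on the DR estimator.

In general, changing the bridges moves a DR score by

$$\varphi_{h',q'}-\varphi_{h,q}=\sum_a s_a\{I_a(q_a'-q_a)(Y-h_a')+(1-I_aq_a)(h_a'-h_a)\}. \tag{6}$$

These are only four null products, each of a special kind. The next section measures the cost of ignoring the others.

## 3 INFORMATION IN PROXIES & THE DR VARIANCE

### 3.1 When Every DR Estimator Is Inefficient

**Theorem 3.** *Suppose there are no covariates. Let $U$, $Z$ and $W$ have $k\ge2$, $d_Z\ge k$ and $d_W\ge k$ levels, and let $Y$ take values in a fixed finite set of at least two numbers. For Lebesgue-almost every choice of $P(u)$, $P(z,a\mid u)$, $P(w\mid u)$ and $P(y\mid u,w,a)$:*

1. *$V_{DR}=V^\ast$ if $d_Z=d_W=k$, or if $d_Z=k=2$;*
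2. *$V_{DR}>V^\ast$ in all other cases.*

The proof is in Appendix C. When $d_Z>k$, it shows that affine combinations of DR scores are also inefficient. The reason is that the efficient weight on $Y$ depends on $W$.

**Remark.** The efficient influence function of Chen and Xie (2026) has the form

$$h_1-h_0-\psi+\sum_aI_at_a(Z,X)(Y-h_a).$$

For this form, the first equation in (4) reads $\sum_a(\mathbb E[I_at_a\mid L]-s_a)(Y(a)-h_a)=0$. If $\operatorname{Var}(Y(a)\mid L,W)>0$, this forces $s_at_a$ to solve the treatment-bridge equation. Theorem 3 and the example below therefore also apply to their bound.

### 3.2 Size of the Loss

**Theorem 4.** *Assume (A1), (A3), $\ell<\infty$, and that a DR score exists. Then*

$$V^\ast\le V_{DR}\le\cosh^2(\ell/2)\,V^\ast. \tag{7}$$

*For every $\ell_0>0$, the supremum of $V_{DR}/V^\ast$ over such laws with $\ell\le\ell_0$ equals $\cosh^2(\ell_0/2)$. This is already true for laws satisfying (A2) with binary $U$, binary $W$ and ternary $Z$.*

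The proof is in Appendix D. The upper bound holds for explicit bridges: the treatment bridge of least norm, and the outcome bridge closest to the regression $\mathbb E[Y\mid W,X,A=a]$.

For small $\ell$ the factor is $1+\ell^2/4+O(\ell^4)$, so uniformly weak proxies leave little to gain. For large $\ell$ it grows like $e^\ell/4$.

### 3.3 Illustration with a Structural Model

Let $U=\pm1$ with equal probability. Given $U$, draw $A$, $W\in\{\pm1\}$ and $Z\in\{0,\pm1\}$ independently, with

$$P(A=1\mid U)=\frac{1+\delta U}{2},\qquad P(W=U\mid U)=1-\sigma,\qquad P(Z=\pm1\mid U)=\epsilon\,\frac{1\pm\rho U}{2}.$$

Here $\delta,\rho,\epsilon\in(0,1)$ and $\sigma\in(0,1/2)$. Thus $Z$ is a test recorded for a fraction $\epsilon$ of subjects. Let $Y(a)=W+e_a$, where $e_0,e_1$ are fair signs independent of each other and of everything else. Conditions (A1)–(A4) hold, and the unique outcome bridge is $h_a=W$.

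Put $\gamma=2\delta/(1-\delta^2)$ and

$$q_a(z,w)=\frac{2}{1-\delta^2}-s_a\gamma\Big\{w+\frac{z-\rho wz^2}{\epsilon\rho}\Big\},\qquad f=\sum_as_aI_a\,q_a(Z,W)(Y-W). \tag{8}$$

For each $w$, the function $q_a(\cdot,w)$ is a treatment bridge. The observed $W$ selects a bridge that has low variance in the likely latent state. Appendix D shows that $f$ is a joint bridge, and that

$$V_{DR}=4+\gamma^2\,\frac{1-\rho^2\delta^2}{\epsilon\rho^2},\qquad
\operatorname{Var}f=\frac{4}{1-\delta^2}+\gamma^2\Big\{\frac{1-\rho^2+4\sigma\rho^2}{\epsilon\rho^2}-4\sigma\Big\}. \tag{9}$$

For $(\delta,\rho,\sigma,\epsilon)=(0.5,0.9,0.02,0.05)$, these variances are $39.0$ and $16.4$.

Now take $\sigma=1-\rho^2=\epsilon^2$ and let $\epsilon\to0$. Then $V_{DR}\to\infty$, while $\operatorname{Var}f\to4/(1-\delta^2)$. This limit is the variance of augmented inverse probability weighting with $U$ observed.

Since $W$ is binary, (A2) already forces $U$ to have at most two states. The gain in this example therefore uses no additional knowledge of the latent state space.

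## 4 ESTIMATOR SPECIFICATION

### 4.1 Baseline Bridges

Let $Y$ be bounded. Choose bounded feature maps $\zeta(Z,X)$, $\omega(W,X)$ and $\eta(W,Y,X)$ into separable Hilbert spaces. We require the continuous linear functions of each map to be dense in $L^2$ of every law of its arguments. Gaussian kernels on Euclidean spaces have this property (Steinwart and Christmann, 2008, Theorem 4.63). By appending coordinates, let $\zeta$ contain the constant $1$, and let $\eta$ contain $Y$ and $\omega$.

We identify $e\otimes g$ with the operator $v\mapsto e\langle g,v\rangle$. For an operator $C$, let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\ker C^\ast$ and $\ker C$. For its sample version $\hat C$, let $\hat C^+$ invert the singular values above a threshold $\tau$ and discard the rest. Put

$$\hat\Pi=I-\hat C\hat C^+,\qquad \hat\Pi'=I-\hat C^+\hat C.$$

With $H_a=\mathbb E[I_a\zeta\otimes\omega]$, estimate the bridges by

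$$\hat h_a=\big\langle\hat H_a^+\,\mathbb P_n[I_a\zeta Y],\ \omega\big\rangle,\qquad \hat q_a=\big\langle(\hat H_a^+)^\ast\,\mathbb P_n\omega,\ \zeta\big\rangle.$$

Let $\hat\varphi$ be the first expression in (3), evaluated at these estimates.

### 4.2 Adding the Null Products

Define $C_j=\mathbb E[\xi_j\otimes\eta_j]$, where

$$(\xi_a,\eta_a)=(I_a\zeta,\ \eta)\quad\text{for }a=0,1,\qquad(\xi_2,\eta_2)=\big((I_0\zeta,I_1\zeta),\ \omega\big).$$

Form the product features $\hat\Xi=(\hat\Pi_j\xi_j\otimes\hat\Pi_j'\eta_j)_{j=0,1,2}$. Regress $\hat\varphi$ on them and average the residuals:

$$\hat\theta=\arg\min_\theta\ \mathbb P_n\big(\hat\varphi-\langle\theta,\hat\Xi\rangle\big)^2+\lambda\|\theta\|^2,\qquad \hat f=\hat\varphi-\langle\hat\theta,\hat\Xi\rangle,\qquad\hat\psi=\mathbb P_n\hat f. \tag{10}$$

Every step can be computed from Gram matrices. No model for $U$ is fitted.

### 4.3 Efficiency

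We use two conditions on the features.

- **(F1)** Some bridges $h_a$ and $q_a$ are continuous linear functions of $\omega$ and $\zeta$. Let $\mathbf h_a$ and $\mathbf q_a$ be the coefficient vectors of least norm among all such bridges.
- **(F2)** The continuous linear functions of $\xi_j$ that lie in $\mathcal B_j$ are dense in $\mathcal B_j$. The same holds for $\eta_j$ and $\mathcal G_j$.

For $e$ in the codomain of an operator $C$, let

$$\kappa_\tau(e)=\inf_v\{\|e-\Pi e-Cv\|+\tau\|v\|\}.$$

For vectors in the domain, use $\Pi'$ and $C^\ast$ instead. Applying this to $H_a$ and $C_j$, set

$$\kappa(\tau)^2=\sum_a\{\kappa_\tau(\mathbf h_a)^2+\kappa_\tau(\mathbf q_a)^2\}+\sum_j\mathbb E\big[\kappa_\tau(\xi_j)^2+\kappa_\tau(\eta_j)^2\big].$$

By dominated convergence, $\kappa(\tau)\to0$ as $\tau\to0$.

**Theorem 5.** *Assume (A1), (A2), (F1) and bounded $Y$. Let $\tau\to0$ and $\lambda\to0$, with*

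$$r_n:=\sqrt n\,\tau\,\kappa(\tau)^2+\frac1{\sqrt n\,\tau}=o(\lambda^{3/2}). \tag{11}$$

*Then $\hat\psi=\mathbb P_nf^\circ+o_p(n^{-1/2})$ for a joint bridge $f^\circ$, and the sample variance of $\hat f$ is consistent for $\operatorname{Var}f^\circ$. Moreover:*

1. *$\operatorname{Var}f^\circ\le\operatorname{Var}\varphi_{h,q}$ for all bridges that are continuous linear functions of the features.*
2. *Under (A3), (A4) and (F2), $f^\circ=f^\ast$. Hence $\hat\psi$ is regular and efficient.*
3. *If $L$ is finite-valued, then (F1) and (F2) follow from (A2), and $\kappa(\tau)=O(\tau)$.*

The proof is in Appendix E.

**Remark (On tuning).** For finite $L$, the choice $\tau=n^{-1/4}$, $\lambda=n^{-1/7}$ satisfies (11). One estimator is therefore efficient at every such law satisfying (A1)–(A4) with bounded $Y$, whatever the number of latent states and the smoothness of the proxies.

For general $L$, sequences satisfying (11) exist at every law, by letting $\sqrt n\,\tau$ diverge slowly enough. The fixed choice $\sqrt n\,\tau=\log\log n$, $\lambda=(\log\log n)^{-1/2}$ works whenever $\kappa(\tau)=O(1/\log\log(1/\tau))$.

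## 5 CONCLUSIONS

Under the conditions of Theorem 2, latent structure adds no first-order precision when the bridges are unique. With richer proxies it can reduce the variance below that of every DR estimator. The largest possible reduction is the factor $\cosh^2(\ell/2)$, and the estimator (10) obtains all of the available gain.

Our results are pointwise asymptotic statements. They do not give uniformity near laws at which the number of latent states changes, and we have not studied finite-sample behavior. For infinite $L$, attaining the bound uses $\ell<\infty$ and the smoothness conditions (F1)–(F2). In that case completeness and bridge existence are imposed at the true law, not along the paths (5).

# Appendix

## A Proof of Theorem 1

The path (5) is differentiable in quadratic mean, with score $v=v_0+v_1+v_2$. The induced law of $O$ has score $\mathbb E[v\mid O]$, and $\psi(P_t)$ has derivative $\mathbb E[Dv]$ at zero. So $f-\psi$ is a mean-zero gradient exactly when $f-D$ is orthogonal to the constants and to every $v$.

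These functions span the sums of a bounded function of $(L,T)$ and a bounded function of $(L,S)$. Orthogonality to them is therefore equivalent to (4). The joint bridges form a closed affine set, which has a unique element of least variance if it is nonempty.

The scores form a linear space, so the three claims follow from these standard facts (van der Vaart, 1991; 2000).

- An asymptotically linear estimator is regular exactly when its influence function is a gradient (Le Cam's third lemma).
- The gradient of least norm gives the convolution bound (2000, Theorem 25.20).
- If a parameter is differentiable in the underlying law but has no observed-data gradient, it has no regular estimator (2000, Theorems 25.31–25.32). ∎

## B Proof of Theorem 2

### B.1 Bounded information density, no covariates

Let $\alpha$ be the law of $T$, and $\alpha_u$ its law given $U=u$. Let $\beta^a(dw,dy)=P(dw)P(dy\mid w,a)$. The measure $P(A=a,dw,dy)$ lies between $c\beta^a$ and $\beta^a$. It also lies between $c$ and $1$ times the law of $(W,Y(a))$. Hence that law and $\beta^a$ give equivalent $L^2$ norms.

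Since $\ell<\infty$, the norm of $L^2(P)$ is equivalent to that of

$$L^2(\tilde P)=\bigoplus_aL^2(\alpha(\cdot,a))\otimes L^2(\beta^a).$$

It suffices to show that $\nu=0$ whenever $\nu=(\nu_0,\nu_1)\in\mathcal N$ is $\tilde P$-orthogonal to every $\mathcal B_j\otimes\mathcal G_j$. We use the fact that, for closed subspaces $B$ and $G$, a function lies in $B\otimes G$ exactly when almost all its sections in the two variables lie in $B$ and $G$, respectively.

By (A3) and Fubini's theorem, $\mathbb E[\nu\mid U,T]=0$ implies $\nu_a(z,\cdot)\in\mathcal G_a$ for almost every $z$. Orthogonality to $\mathcal B_a\otimes\mathcal G_a$ then gives

$$\nu_a\in\mathcal B_a^\perp\otimes\mathcal G_a. \tag{12}$$

Next, $\mathbb E[\nu\mid U,S]=\sum_a\int\nu_a(z,W,Y(a))\,\alpha_U(dz,a)$. The two terms are independent given $(U,W)$ and sum to zero, so each is a function of $(U,W)$. By (A3), for some function $r$,

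$$\int\nu_a(z,w,y)\,\alpha_u(dz,a)=s_a\,r(u,w)\qquad(P_U\otimes\beta^a)\text{-almost everywhere}. \tag{13}$$

Let $\bar\nu_a(z,w)=\int\nu_a(z,w,y)P(dy\mid w,a)$. By (13), almost every section $(\nu_a-\bar\nu_a)(\cdot,w,y)$ lies in $\mathcal B_a$. By (12), it also lies in $\mathcal B_a^\perp$. Thus $\nu$ does not depend on $y$.

Its sections in $w$ now lie in $\mathcal G_2$. Summing (13) over $a$ shows that its sections in $(z,a)$ lie in $\mathcal B_2$. So $\nu\in\mathcal B_2\otimes\mathcal G_2$, and orthogonality gives $\nu=0$.

### B.2 Covariates

Each of $\mathcal B_j$ and $\mathcal G_j$ is the kernel of a contraction $K=\mathbb E[\,\cdot\mid L]$. The projection onto it is the strong limit of $(I-K^\ast K)^m$. The operator $K$ acts separately on each fiber $X=x$, and the same limit formula holds there. So the projection also acts fiber by fiber.

Project the indicators of a countable generating algebra onto each space. The resulting functions $b$ and $g$ have conditional second moments at most one given $X$. They span dense subspaces of almost every fiber of $\mathcal B_j$ and $\mathcal G_j$.

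For every measurable set $F$, the function $\mathbb I(X\in F)\,bg$ is a null product. If $\nu\in\mathcal N$ is $\tilde P$-orthogonal to all of these, it satisfies the hypothesis of B.1 on almost every fiber. Hence $\nu=0$. This proves case (A4a).

### B.3 Finite confounder

Under (A4b) we may fix $x$ and omit it. By (A3), the sets $E_m=\{\min_u d\alpha_u/d\alpha\ge1/m\}$ increase to a set of full measure. Also $d\alpha_u/d\alpha\le1/P(u)$. Hence $P$ and $\tilde P$ are within constant factors of each other on $\{T\in E_m\}$.

Applying B.1 with $\alpha$ restricted to $E_m$ shows that every element of $\mathcal N$ supported there lies in the closed span of the null products. It remains to approximate a general $\nu\in\mathcal N$ by such elements.

For each $a$, choose a basis $\mu_{ai}$ of the span of the measures $\alpha_u(\cdot,a)$. Its restriction to some $E_{m_0}$ is linearly independent. So there are bounded functions $e_{ai}(z)$, vanishing unless $(z,a)\in E_{m_0}$, with $\int e_{ai}\,d\mu_{ai'}=\mathbb I(i=i')$. For $m\ge m_0$, define

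$$\nu_a^{(m)}(z,w,y)=\mathbb I_{E_m}(z,a)\,\nu_a(z,w,y)+\sum_ie_{ai}(z)\int_{(z',a)\notin E_m}\nu_a(z',w,y)\,\mu_{ai}(dz').$$

The $\chi^2$ condition makes integration against $\mu_{ai}$ a bounded functional on every $L^2(\alpha_u)$. Therefore

$$\|\nu^{(m)}-\nu\|\le\text{const}\cdot\|\mathbb I(T\notin E_m)\,\nu\|\to0.$$

The integrals against every $\alpha_u(\cdot,a)$ are unchanged, so $\mathbb E[\nu^{(m)}\mid U,S]=0$. The modification acts only on $z$, so Fubini's theorem gives $\mathbb E[\nu^{(m)}\mid U,T]=0$. Thus $\nu^{(m)}\in\mathcal N$, and it is supported on $\{T\in E_m\}$.

### B.4 Dense subsets

In all the products used above, $\mathbb E[g^2\mid X]$ is bounded. For bounded $b'\in\mathcal B_j$ and any $g'\in\mathcal G_j$,

$$\|bg-b'g'\|\le\text{const}(g)\,\|b-b'\|+\|b'\|_\infty\|g-g'\|.$$

The first term comes from comparison with $\tilde P$ in case (a), and from conditioning on $L$ in case (b). Choosing first $b'$ and then $g'$ from the dense subsets proves the last claim. ∎

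## C Proof of Theorem 3

### C.1 Reduction to one example

Let $\Theta$ be the set of parameters, zero entries allowed, at which:

- $P(u)$ and the observed law are strictly positive;
- the matrices $[P(w\mid u)]$, $[P(z,0\mid u)]$ and $[P(z,1\mid u)]$ have rank $k$.

Almost every parameter is a strictly positive point of $\Theta$, and such points are dense in $\Theta$.

On $\Theta$, the spaces $\mathcal B_j$ and $\mathcal G_j$ are kernels of matrices of full row rank. Their Euclidean projections, and the bridges of least Euclidean norm, are continuous rational functions of the parameter. Let $\varphi$ be the corresponding DR score.

Let $\mathcal B'$ be the Euclidean orthogonal complement of $\mathcal B_0\oplus\mathcal B_1$ in $\mathcal B_2$. Since $\mathcal G_2\subset\mathcal G_a$, the span of the null products is the orthogonal sum

$$\mathcal N_0=(\mathcal B_0\otimes\mathcal G_0)\oplus(\mathcal B_1\otimes\mathcal G_1)\oplus(\mathcal B'\otimes\mathcal G_2).$$

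Its Euclidean projection $Q$ is therefore continuous and rational. With $M$ the diagonal matrix of observed probabilities, so is

$$f^\dagger=\varphi-(QMQ+I-Q)^{-1}QM\varphi.$$

This function is characterized by $f^\dagger-\varphi\in\mathcal N_0$ and $f^\dagger\perp\mathcal N_0$ in $L^2(P)$. By (6), any DR score can replace $\varphi$ in this characterization. At strictly positive points, Theorem 2 gives $f^\dagger=f^\ast$.

Every DR score has variance $V^\ast+\mathbb E(\varphi_{h,q}-f^\ast)^2$. So $V_{DR}=V^\ast$ exactly when $f^\ast$ is a limit of DR scores. Finally, a continuous rational function on $\Theta$ that is nonzero at one point is nonzero almost everywhere.

### C.2 The case $d_Z>k$

For a DR score $f$, the difference $f(z,1,w,y)-f(z,1,w,y')$ does not depend on $w$. This linear condition passes to affine combinations and limits. It suffices to find one point of $\Theta$ at which $f^\dagger$ violates it.

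Partition the levels of $W$ into $k$ nonempty cells, and let $W$ be uniform on cell $U$. Then $U$ is a function of $W$. Let each $Y(a)$ be uniform and independent of everything else, with mean $\mu$. Take

$$P(z,1\mid u)=c_0\,x_z^{u-1},\qquad u=1,\dots,k,$$

with distinct numbers $x_z>1$ and small $c_0>0$. Complete this with any positive matrix $[P(z,0\mid u)]$ of rank $k$ and the required row sums.

Let $q_a(\cdot,u)$ minimize $\sum_zP(z,a\mid u)q(z)^2$ among treatment bridges, and put

$$f=\sum_as_aI_a\,q_a(Z,U)(Y-\mu).$$

Since $\mathbb I(U=u)(Y-\mu)\in\mathcal G_a$, the function $f$ differs from a DR score with $h_a=\mu$ by an element of $\mathcal N_0$. Conditioning on $U$ shows that $f\perp\mathcal B_a\otimes\mathcal G_a$, by optimality of $q_a(\cdot,u)$. Also $\mathbb E[f\mid Z,A,W]=0$, so $f\perp\mathcal B_2\otimes\mathcal G_2$. Hence $f=f^\dagger$.

If the linear condition held, all the functions $q_1(\cdot,u)$ would equal one function $q$. Let $R$ be the span of the vectors $P(\cdot,1\mid u)$. It consists of the polynomials of degree below $k$, evaluated at the points $x_z$. The Lagrange conditions for the $k$ minimizations give $qR\subset R$.

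In particular $q$ is a polynomial of some degree $i<k$. If $i\ge1$, then $qx^{k-i}$ has degree $k$ and lies in $R$. This is impossible on $d_Z>k$ points. So $q$ is constant, and (2) makes $\pi_1$ constant. But $\pi_1(u)=c_0\sum_zx_z^{u-1}$ is strictly increasing, a contradiction.

### C.3 The case $d_Z=k$

Now $\mathcal B_0=\mathcal B_1=0$, the treatment bridges are unique, $\dim\mathcal B_2=k$, and $\mathcal N_0=\mathcal B_2\otimes\mathcal G_2$. If $d_W=k$, then $\mathcal G_2=0$ and the DR score is efficient.

Put $b_a=I_aq_a-1$. By (6), the DR scores form the affine space

$$\varphi+\operatorname{span}(b_0,b_1)\otimes\mathcal G_2. \tag{14}$$

A linear relation between $b_0$ and $b_1$ makes some $q_a$ constant, and hence makes $\pi_1$ constant. Away from this null set of parameters, $b_0$ and $b_1$ are independent. For $k=2$ they span $\mathcal B_2$, so (14) contains $f^\ast$.

Suppose $k\ge3$ and $d_W>k$. Where $\pi_1$ is nonconstant, the squared Euclidean distance from $f^\dagger$ to (14) is continuous and rational. We exhibit a point at which it is positive.

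Take $Z=U$, a nonconstant $\pi_1$, and a positive matrix $[P(w\mid u)]$ of rank $k$. Choose $0\ne g\in\mathcal G_2$, and a small function $t(u)$ outside $\operatorname{span}(\pi_0,\pi_1)$. Give both potential outcomes positive probabilities with conditional mean $\mu+t(U)g(W)$. Then $h_a=\mu$ is an outcome bridge.

With $\chi=I_1/\pi_1-I_0/\pi_0$, the corresponding DR score is $\chi(Y-\mu)$. The characterization in C.1 gives

$$f^\dagger=\chi\{Y-\mu-t(U)g(W)\}.$$

Since $b_1=\pi_0\chi$ and $b_0=-\pi_1\chi$, this function is not in (14). ∎

## D Proof of Theorem 4

### D.1 The bound

The first inequality holds because DR scores are joint bridges.

For the second, let $q_a$ minimize $\mathbb E[I_aq_a^2]$ among treatment bridges. Let $h_a$ be the outcome bridge closest to $\mathbb E[Y\mid W,X,A=a]$ in $L^2(P_{W,X})$. The spaces $\mathcal B_j$ and $\mathcal G_j$ are closed under multiplication by bounded functions of $X$. So the optimality conditions hold conditionally:

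$$\mathbb E[I_aq_ab\mid X]=0\quad(b\in\mathcal B_a),\qquad\tilde{\mathbb E}[(Y-h_a)g\mid X,A=a]=0\quad(g\in\mathcal G_2). \tag{15}$$

These bridges minimize both factors of

$$\tilde{\mathbb E}[I_aq_a^2(Y-h_a)^2\mid X]=\mathbb E[I_aq_a^2\mid X]\ \tilde{\mathbb E}[(Y-h_a)^2\mid X,A=a].$$

Since some DR score is square-integrable and $\ell<\infty$, so is

$$\phi=\sum_as_aI_aq_a(Y-h_a)+(h_1-h_0-\psi).$$

Multiply $\phi$ by a null product and take the $\tilde P$-expectation given $X$. Each term factors into a treatment part and an outcome part. The terms of the sum vanish by (15) or because $I_0I_1=0$. The last term vanishes because $\mathbb E[b\mid X]=0$. By Theorem 2, $\phi$ is $\tilde P$-orthogonal to $\mathcal N$.

Let $\phi^\ast=f^\ast-\psi$. Since $\phi-\phi^\ast\in\mathcal N$, the Cauchy–Schwarz inequality gives

$$(\tilde{\mathbb E}\phi^2)^2=(\tilde{\mathbb E}[\phi\phi^\ast])^2\le\tilde{\mathbb E}[e^{-\imath}\phi^2]\;V^\ast.$$

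We may assume $\phi\neq0$. Then

$$\frac{V_{DR}}{V^\ast}\le\frac{\tilde{\mathbb E}[e^{\imath}\phi^2]\ \tilde{\mathbb E}[e^{-\imath}\phi^2]}{(\tilde{\mathbb E}\phi^2)^2}.$$

Kantorovich's inequality states that $\mathbb E[R]\,\mathbb E[1/R]\le(r_-+r_+)^2/(4r_-r_+)$ whenever $0<r_-\le R\le r_+$. Apply it to $R=e^\imath$ under the law proportional to $\phi^2d\tilde P$. Since $r_+/r_-=e^\ell$, we obtain (7).

### D.2 The example and sharpness

In the model of Section 3.3, a DR score has variance $\sum_a\mathbb E[I_aq_a^2]$.

Condition on $A=1$, and let $m(Z)=\mathbb E[U\mid Z,A=1]$, which has mean $\delta$. Equation (2) says that $q_1$ has mean $2$ and covariance $-2\delta$ with $m(Z)$. The least possible conditional second moment of $q_1$ is thus $4+4\delta^2/\operatorname{Var}m(Z)$.

We have $m(0)=\delta$ and $m(\pm1)-\delta=\pm\rho(1-\delta^2)/(1\pm\rho\delta)$. The values $\pm1$ have conditional probabilities $\epsilon(1\pm\rho\delta)/2$. Hence

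$$\operatorname{Var}m(Z)=\frac{\epsilon\rho^2(1-\delta^2)^2}{1-\rho^2\delta^2}.$$

The other arm is symmetric and each arm has probability $1/2$. This gives the first formula in (9).

Let $t(z,w)=(z-\rho wz^2)/(\epsilon\rho)$. Then $\mathbb E[t(Z,w)\mid U]=U-w$, so $\mathbb E[q_a(Z,w)\mid U]=1/\pi_a(U)$. It follows that

$$f-D=\sum_as_a\{I_aq_a(Z,W)-1\}e_a$$

satisfies (4). Conditioning on $(U,A,W)$ gives

$$\operatorname{Var}f=\mathbb E[\pi_A(U)^{-2}]+\gamma^2\{\mathbb E[t(Z,W)^2]-\mathbb E(U-W)^2\}.$$

The three expectations equal $4/(1-\delta^2)$, $(1-\rho^2+4\sigma\rho^2)/(\epsilon\rho^2)$ and $4\sigma$. This gives the second formula in (9).

Finally,

$$e^\imath=1+(1-2\sigma)\,W\tanh(Z\operatorname{artanh}\rho+s_A\operatorname{artanh}\delta),$$

so $\ell\le2\operatorname{artanh}\rho+2\operatorname{artanh}\delta$. For small $\delta$, choose $\rho=\tanh(\ell_0/2-\operatorname{artanh}\delta)$, which ensures $\ell\le\ell_0$. As $\epsilon\to0$,

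$$\frac{V_{DR}}{V^\ast}\ge\frac{V_{DR}}{\operatorname{Var}f}\longrightarrow\frac{1-\rho^2\delta^2}{1-\rho^2+4\sigma\rho^2}.$$

As $\delta,\sigma\to0$, the right side tends to $\cosh^2(\ell_0/2)$. ∎

## E Proof of Theorem 5

### E.1 A perturbation bound without a spectral gap

**Lemma 6.** *Let $\Delta=\hat C-C$ satisfy $\|\Delta\|\le\tau$, and put $\varepsilon(v)=2\kappa_\tau(v)+\|\Delta\|\|v\|/\tau$. For all vectors $e$ and $g$,*

$$\|(\hat\Pi-\Pi)e\|\le\varepsilon(e),\qquad\|(\hat\Pi'-\Pi')g\|\le\varepsilon(g),$$

$$\big|\langle e,(\hat\Pi\hat C\hat\Pi'-\Pi\hat C\Pi')g\rangle\big|\le\tau\,\varepsilon(e)\,\varepsilon(g).$$

*Proof.* The operator $R=\hat\Pi\hat C\hat\Pi'=\hat\Pi\hat C=\hat C\hat\Pi'$ has norm at most $\tau$. Write $e=e_0+e_1$ with $e_0=\Pi e$, and $g=g_0+g_1$ with $g_0=\Pi'g$.

Since $\|\hat\Pi C\|\le2\tau$, we have $\|\hat\Pi e_1\|\le2\kappa_\tau(e)$. Since $C^\ast e_0=0$, the vector $(I-\hat\Pi)e_0=(\hat C^+)^\ast\Delta^\ast e_0$ has norm at most $\|\Delta\|\|e\|/\tau$. The same bounds hold for $g$, which proves the first two claims.

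For the third, add the four bounds

$$\begin{aligned}
|\langle e_1,Rg_1\rangle|&\le4\tau\,\kappa_\tau(e)\kappa_\tau(g),\\
|\langle e_0,Rg_1\rangle|=|\langle e_0,\Delta\hat\Pi'g_1\rangle|&\le2\|\Delta\|\|e\|\,\kappa_\tau(g),\\
|\langle e_1,Rg_0\rangle|=|\langle\hat\Pi e_1,\Delta g_0\rangle|&\le2\|\Delta\|\|g\|\,\kappa_\tau(e),\\
|\langle e_0,(R-\hat C)g_0\rangle|=|\langle e_0,\Delta(\hat\Pi'-I)g_0\rangle|&\le\|\Delta\|^2\|e\|\|g\|/\tau.\qquad\blacksquare
\end{aligned}$$

Averages of bounded, centered Hilbert-space variables are $O_p(n^{-1/2})$, and (11) implies $\sqrt n\,\tau\to\infty$. So Lemma 6 applies to every $H_a$ and $C_j$ with probability tending to one.

Put $\varepsilon_n=\kappa(\tau)+1/(\sqrt n\,\tau)$. For large $n$,

$$n^{-1/2}\le\varepsilon_n\le2r_n,\qquad\tau\varepsilon_n^2\le2r_n/\sqrt n. \tag{16}$$

By Markov's inequality, $\mathbb P_n[\varepsilon(\xi_j)^2+\varepsilon(\eta_j)^2]=O_p(\varepsilon_n^2)$.

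### E.2 The population limit

We first show that

$$e\in\ker C_j^\ast\iff\langle e,\xi_j\rangle\in\mathcal B_j,\qquad g\in\ker C_j\iff\langle g,\eta_j\rangle\in\mathcal G_j. \tag{17}$$

The implications from right to left follow from (A1).

Conversely, let $e\in\ker C_j^\ast$ and $b=\langle e,\xi_j\rangle$. Density of the features gives $0=\mathbb E[b\mid W,X]=\mathbb E[\mathbb E(b\mid L)\mid W,X]$. Then (A2) gives $\mathbb E[b\mid L]=0$. If $g\in\ker C_j$, density gives $\mathbb E[\langle g,\eta_j\rangle\mid Z,X,A=a]=0$, with $a=j$ for $j<2$ and either $a$ for $j=2$. The other half of (A2) applies in the same way.

The same argument maps $\ker H_a$ into $\mathcal G_2$ and $\ker H_a^\ast$ into $\mathcal B_a$. Hence the least-norm vectors satisfy $\mathbf h_a\perp\ker H_a$ and $\mathbf q_a\perp\ker H_a^\ast$. Let $\varphi$ be their DR score, which is bounded.

Let $\Xi=(\Pi_j\xi_j\otimes\Pi_j'\eta_j)_j$, which has mean zero. Let $\mathcal M$ be the closure of the set of functions $\langle\theta,\Xi\rangle$. By (17), $\mathcal M\subset\mathcal N$ is the closed span of the null products whose factors are linear in the features.

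Define $f^\circ$ as the residual from projecting $\varphi$ onto $\mathcal M$. It is a joint bridge. Claim 1 follows from (6), because $\zeta$ contains $1$ and $\eta$ contains $(Y,\omega)$. Claim 2 follows from Theorem 2 and (F2), which give $\mathcal M=\mathcal N$.

For claim 3, let $L$ be finite. Each map $\mathbb E[\,\cdot\mid L]$ then has finite rank. For such a map, a dense subspace has the same image as the whole space, and it meets the kernel in a dense subspace of the kernel. This gives (F2). By (A2), the maps $h\mapsto\mathbb E[h\mid L]$ and $q\mapsto\mathbb E[I_aq\mid L]$ have injective adjoints, so they are onto. This gives (F1). Finally, $H_a$ and $C_j$ have finite rank by (A1), so $\kappa(\tau)=O(\tau)$.

### E.3 The baseline estimator

Fix $a$, omit it from the notation, and use the projections of $H$. By (2), the vectors

$$d_1=\mathbb P_n[I_a\zeta(Y-h)],\qquad d_2=\mathbb P_n[(1-I_aq)\omega]$$

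are centered, and hence $O_p(n^{-1/2})$. The coefficient errors of $\hat h$ and $\hat q$ are $-\hat\Pi'\mathbf h+\hat H^+d_1$ and $-\hat\Pi\mathbf q+(\hat H^+)^\ast d_2$. Lemma 6 therefore gives $\|\hat\varphi-\varphi\|_\infty=O_p(\varepsilon_n)$.

Since $\hat H^+\hat\Pi=0$, we have $\mathbb P_n[I_a\hat q(Y-\hat h)]=0$. Up to the sign $s_a$, this arm contributes $\langle\hat H^\ast\mathbf q+d_2,\ \hat H^+(\hat H\mathbf h+d_1)\rangle$ to $\mathbb P_n\hat\varphi$. It contributes $\langle\mathbf q,d_1\rangle+\langle\hat H^\ast\mathbf q+d_2,\mathbf h\rangle$ to $\mathbb P_n\varphi$. The difference is

$$-\langle\mathbf q,\hat\Pi\hat H\hat\Pi'\mathbf h\rangle-\langle\hat\Pi\mathbf q,d_1\rangle-\langle d_2,\hat\Pi'\mathbf h\rangle+\langle d_2,\hat H^+d_1\rangle.$$

By Lemma 6 and $n^{-1/2}\le\tau\varepsilon_n$, each term is $O_p(\tau\varepsilon_n^2)$. Thus

$$\mathbb P_n\hat\varphi=\mathbb P_n\varphi+O_p(\tau\varepsilon_n^2). \tag{18}$$

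### E.4 The correction

Let $\Sigma=\mathbb E[\Xi\otimes\Xi]$ and $\hat\Sigma=\mathbb P_n[\hat\Xi\otimes\hat\Xi]$. Put

$$\theta_\lambda=(\Sigma+\lambda)^{-1}\mathbb E[\Xi\varphi],\qquad f_\lambda=\varphi-\langle\theta_\lambda,\Xi\rangle.$$

By the spectral theorem, $f_\lambda\to f^\circ$ in $L^2(P)$. Comparing each ridge objective with its value at zero gives

$$\|\theta_\lambda\|+\|\hat\theta\|+\|\hat f\|_\infty=O_p(\lambda^{-1/2}),\qquad\mathbb P_n\hat f^2=O_p(1).$$

Lemma 6 gives $\mathbb P_n\|\hat\Xi-\Xi\|^2=O_p(\varepsilon_n^2)$. Consequently,

$$\hat\theta-\theta_\lambda=(\hat\Sigma+\lambda)^{-1}\big\{\mathbb P_n[\hat\Xi\hat\varphi]-\mathbb E[\Xi\varphi]-(\hat\Sigma-\Sigma)\theta_\lambda\big\}=O_p(\lambda^{-3/2}\varepsilon_n). \tag{19}$$

The normal equation is $\hat\theta=\lambda^{-1}\mathbb P_n[\hat f\hat\Xi]$. Define $\tilde\theta=\lambda^{-1}\mathbb P_n[\hat f\Xi]$, so that $\|\tilde\theta-\hat\theta\|=O_p(\varepsilon_n/\lambda)$. At every observation,

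$$\langle\hat\Xi,\mathbb P_n\hat\Xi\rangle-\langle\Xi,\mathbb P_n\Xi\rangle=\sum_j\big\langle\xi_j,(\hat\Pi_j\hat C_j\hat\Pi_j'-\Pi_j\hat C_j\Pi_j')\eta_j\big\rangle.$$

Lemma 6 is deterministic, so it bounds this difference by $\tau\sum_j\varepsilon(\xi_j)\varepsilon(\eta_j)$ at the sample points themselves. Multiplying by $\hat f/\lambda$ and averaging gives

$$\langle\hat\theta,\mathbb P_n\hat\Xi\rangle=\langle\tilde\theta,\mathbb P_n\Xi\rangle+O_p(\lambda^{-3/2}\tau\varepsilon_n^2). \tag{20}$$

Since $\|\mathbb P_n\Xi\|=O_p(n^{-1/2})$, equations (16) and (18)–(20) yield

$$\hat\psi=\mathbb P_nf_\lambda+O_p\big(\lambda^{-3/2}r_n\,n^{-1/2}\big).$$

The remainder is $o_p(n^{-1/2})$ by (11). The function $f_\lambda-f^\circ$ is nonrandom, centered, and tends to zero in $L^2(P)$. So its sample average is also $o_p(n^{-1/2})$. This proves asymptotic linearity.

Finally,

$$\hat f-f_\lambda=(\hat\varphi-\varphi)-\langle\hat\theta-\theta_\lambda,\Xi\rangle-\langle\hat\theta,\hat\Xi-\Xi\rangle.$$

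The bounds above give $\mathbb P_n(\hat f-f^\circ)^2=o_p(1)$, so the sample variance of $\hat f$ is consistent. ∎
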